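# Homeomorphisms and folds: the Lipschitzian property for linear transformations on Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gowda, Sznajder and Tao showed that if the normal map of a linear transformation $L$ on a Euclidean Jordan algebra has a Lipschitzian inverse, then $\det(L\Lambda+I-\Lambda)>0$ for every limiting derivative $\Lambda$ of the projection onto the symmetric cone. We study what follows when these determinants are only assumed to be nonzero. On a simple algebra, this condition is equivalent to Lipschitz continuity, on its domain, of the solution map of the linear complementarity problem. Neither existence nor uniqueness of solutions is assumed. The normal map is then a homeomorphism if $\det L>0$ and a two-sheeted fold if $\det L<0$, and we find the best Lipschitz constant. The equivalence fails on every nonsimple algebra. On an algebra with $m$ simple ideals, the condition remains necessary, and together with the positivity of $2^m-1$ specified principal minors it characterizes the Lipschitzian **GUS**-property.

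## 1. Introduction

A real square matrix $M$ is called Lipschitzian if the solution set of the linear complementarity problem LCP$(M,q)$ is a Lipschitz function of $q$ on the set where it is nonempty. Three classical facts connect this notion with determinants:

1. The principal minors of a Lipschitzian matrix are nonzero [18].
2. A Lipschitzian matrix with the **Q**-property (solvability for every $q$) is a **P**-matrix [15].
3. Solvability may fail: a matrix whose entries and principal minors are all negative is Lipschitzian [8].

Now let $L$ be a linear transformation on a Euclidean Jordan algebra $V$ with symmetric cone $K$. Gowda, Sznajder and Tao [9, Theorem 17] proved that the Lipschitzian **GUS**-property (every $q$ has exactly one solution, and it is Lipschitz in $q$) implies
$$\det(L\Lambda+I-\Lambda)>0\qquad\text{for all }\Lambda\in\partial_B\Pi_K(0),\tag{1}$$
and that (1) makes all principal minors of $L$ positive.

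Balaji [2] obtained the positivity of the minors for a multivalued Lipschitz solution map under the **Q**-property. Jeyaraman and Vetrivel [10] obtained it for minors of rank one, assuming solvability for invertible $q$. Special transformations are treated in [3,4,14]. More recently, Ma and Sun [12] proved that the Aubin property and strong regularity coincide on $C^2$-cone reducible sets. Their index theorem, combined with the inverse function theorem of [16], also gives a route from (1) back to the Lipschitzian **GUS**-property, and we do not claim that implication as new. The Aubin property requires solvability in a full neighborhood, so it does not describe the boundary of the domain of the solution map.

In this article we drop existence and uniqueness from the hypothesis of [9, Theorem 17], and we drop the sign from (1). On every algebra, a solution map that is Lipschitz on its domain forces the determinants in (1) to be nonzero. Our main result is the converse for simple algebras, which include those of the semidefinite cones and of the Lorentz cones of dimension at least three. There, nonvanishing alone leaves two possibilities:

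- If $\det L>0$, then $L$ has the Lipschitzian **GUS**-property.
- If $\det L<0$, then there are two, one or no solutions, according as $q$ lies inside, on the boundary of, or outside a closed cone. The solutions form two Lipschitz branches.

The second case is a nonsmooth counterpart of the Ambrosetti–Prodi alternative [1]. The converse just described holds for all $L$ only when $V$ is simple. For an algebra with $m$ simple ideals, we show that nonvanishing and the positivity of $2^m-1$ principal minors characterize the Lipschitzian **GUS**-property, and that none of these minors can be omitted.

Section 2 fixes the notation. Section 3 treats subtransformations, perturbations and the local form of the normal map. The main theorem is stated and proved in Section 4. Section 5 contains special cases and examples.

## 2. Euclidean Jordan algebras and the normal map

### 2.1. Euclidean Jordan algebras

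Our reference is [7, Chapters III–V]. Throughout, $V$ has dimension $n$, rank $r$, unit $e$ and cone of squares $K$. We write $V=V_1\oplus\cdots\oplus V_m$, where $V_i$ is a simple ideal of rank $r_i$ with unit $e^{(i)}$.

The eigenvalues of $z$ are $\lambda_1(z)\ge\cdots\ge\lambda_r(z)$. Their sum is $\operatorname{tr}z$, and the number of nonzero ones is the *rank* of $z$. The *type* of $z$ is $k=(k_1,\dots,k_m)$, where $k_i$ counts the positive eigenvalues of its component in $V_i$. When $V$ is simple, the type is an integer.

The invertible elements of type $k$ form an open set $\Omega_k$, which we call a *chamber*. Chambers are connected, because the identity component of the automorphism group of a simple algebra is transitive on ordered Jordan frames.

For an idempotent $c$, let $V(c,\mu)=\{x:c\circ x=\mu x\}$ and $V_c=V(c,1)$. The subalgebra $V_c$ has the cone $K_c=K\cap V_c$, and its simple ideals are the nonzero spaces $V_c\cap V_i$. We write $P_a$ for the quadratic representation of $a$. In particular, $P_c$ is the orthogonal projection onto $V_c$, and $P_c(K)=K_c$. The *support* of $x\in K$ is the smallest idempotent $c$ with $x\in V_c$. It has the same rank as $x$.

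For a linear $L:V\to V$, put $L_c=P_cL|_{V_c}$. The numbers $\det L_c$ are the *principal minors* of [9], and we set $\det L_0=1$. We call a minor *central* when $c$ is a nonempty sum of distinct units $e^{(i)}$. There are $2^m-1$ central minors.

### 2.2. The normal map

Write $\Pi=\Pi_K$ for the metric projection onto $K$, and put $z^+=\Pi(z)$ and $z^-=z^+-z$. Let
$$\mathrm{SOL}(q)=\{x\in K: Lx+q\in K,\ \langle x,Lx+q\rangle=0\},\qquad F(z)=F_L(z)=Lz^+-z^-.$$
The map $z\mapsto z^+$ is a bijection from $F^{-1}(-q)$ onto $\mathrm{SOL}(q)$, with inverse $x\mapsto x-Lx-q$. The *Lipschitzian **GUS**-property* means that $F$ is bijective with a Lipschitz inverse.

**Definition 1.** $L$ has the *Lipschitzian property*, with constant $\alpha$, if
$$\operatorname{dist}(x,\mathrm{SOL}(q'))\le\alpha\|q-q'\|\quad\text{whenever }x\in \mathrm{SOL}(q)\text{ and }\mathrm{SOL}(q')\ne\emptyset .$$

By the above bijection, this property holds if and only if, for some $\beta$,
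$$\operatorname{dist}(z,F^{-1}(p))\le\beta\|F(z)-p\|\qquad(z\in V,\ p\in F(V)).\tag{2}$$

By [9, Lemma 19], $\Pi$ is differentiable exactly at the invertible elements. At an invertible $z=\sum\lambda_ie_i$, the derivative $\Pi'(z)$ acts on the Peirce space $V_{ij}$ $(i\le j)$ as multiplication by
$$\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|}.\tag{3}$$
Let $\mathcal B_k$ be the closure of $\Pi'(\Omega_k)$. It is compact and connected, and by homogeneity $\partial_B\Pi(0)=\bigcup_k\mathcal B_k$. Put
$$M_L(\Lambda)=L\Lambda+I-\Lambda,$$
so that $F'(z)=M_L(\Pi'(z))$ for invertible $z$.

**Definition 2.** $L$ is *BD-regular* (cf. [17]) if $\det M_L(\Lambda)\neq0$ for all $\Lambda\in\partial_B\Pi(0)$. In that case, $s_k=s_k(L)$ denotes the constant sign of this determinant on $\mathcal B_k$, and
$$\ell(L)=\max\{\|\Lambda M_L(\Lambda)^{-1}\|:\Lambda\in\partial_B\Pi(0)\}.$$

Note that $s_0=1$, since $F$ is the identity on $-K$.

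The map $F$ is semialgebraic. We use the following standard facts, which follow from the dimension theory and stratification of semialgebraic sets [5] and general position.

- A semialgebraic map does not raise dimension, and it preserves dimension if its fibers are discrete.
- Removing a closed semialgebraic set of dimension at most $n-2$ from a connected open subset of $V$ leaves a connected dense subset.
- The complement in $V$ of a closed semialgebraic set of dimension at most $n-3$ is simply connected.

## 3. Some preliminary results

**Proposition 3.** *Let $L$ be BD-regular.*

(a) *For each idempotent $c\ne0$, $L_c$ is BD-regular, and $s_k(L_c)=s_k(L)$ for all types $k$ occurring in $V_c$. If $c$ has type $k$, then $\det L_c$ has sign $s_k(L)$.*

(b) *$L$ is invertible, $L^{-1}$ is BD-regular, and, with $\mathbf r=(r_1,\dots,r_m)$,*
$$s_k(L^{-1})=s_{\mathbf r}(L)\,s_{\mathbf r-k}(L),\qquad F_{L^{-1}}(-z)=-L^{-1}F_L(z).$$

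(c) *$F$ is proper.*

**Proof.** (a) Let $z$ be invertible in $V_c$ and of type $k$. Let $\Lambda$ be the derivative at $z$ of the projection of $V_c$ onto $K_c$. By (3), $\Pi'(z-t(e-c))\to\Lambda P_c$ as $t\to\infty$. So $\Lambda P_c\in\mathcal B_k$, and the same holds for limits of such $\Lambda$. The transformation $M_L(\Lambda P_c)$ is block triangular with diagonal blocks $M_{L_c}(\Lambda)$ and $I$. This proves the first assertion, and $z=c$ gives the second.

(b) We have $L=M_L(I)$, $\Pi'(-z)=I-\Pi'(z)$ and $M_{L^{-1}}(I-\Lambda)=L^{-1}M_L(\Lambda)$. The formula for the normal map follows from $(-z)^+=z^-$.

(c) Suppose $F(z)=0$, and let $c$ be the support of $z^+$. Then $L_cz^+=P_cz^-=0$. By (a), $z^+=0$, and hence $z=0$. Properness now follows from positive homogeneity. □

The next result turns generic injectivity into a Lipschitz estimate. It uses a rank-one perturbation of the kind found in radius theorems [6].

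**Proposition 4.** *Let $L$ be BD-regular and let $H$ be the closure of a union of chambers. Suppose that, for every BD-regular $L'$ with the same signs as $L$, the points with at most one $F_{L'}$-preimage in $H$ are dense in $V$. Then*
$$\|z^+-w^+\|\le\ell(L)\,\|F(z)-F(w)\|\qquad(z,w\in H),\tag{4}$$
*and $F$ is bi-Lipschitz on $H$.*

**Proof.** By continuity, it suffices to prove (4) for invertible $z,w$. Put $u=z^+-w^+$ and $p=F(z)-F(w)$, and suppose $\|u\|>\ell(L)\|p\|$. The transformation $\Delta h=-\langle u,h\rangle p/\|u\|^2$ has norm less than $1/\ell(L)$. Therefore
$$M_{L+t\Delta}(\Lambda)=\big(I+t\Delta\Lambda M_L(\Lambda)^{-1}\big)M_L(\Lambda)$$
is nonsingular for $0\le t\le1$ and $\Lambda\in\partial_B\Pi(0)$. So $L'=L+\Delta$ is BD-regular with the same signs as $L$.

Now $F_{L'}(z)=F_{L'}(w)$, and $F_{L'}$ is a local diffeomorphism at the distinct interior points $z,w$ of $H$. Hence every point of some nonempty open set has two preimages in $H$, a contradiction. This proves (4). The last assertion follows from $z-w=p+(I-L)u$. □

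We need two elementary facts about ranks. Let $Z$ be the closed semialgebraic set of elements whose component in some $V_i$ has at least two zero eigenvalues.

**Lemma 5.** (a) *If $x,y\in K$ and $c$ is the support of $x+y$, then $x,y\in K_c$ and $\operatorname{rank}c\le\operatorname{rank}x+\operatorname{rank}y$.*

(b) $\dim Z\le n-3$.

**Proof.** (a) Since $K_c$ is a face of $K$, it contains $x$ and $y$. For $a\in\operatorname{int}K$ and a primitive idempotent $f$, the element $P_{a^{-1/2}}f$ spans an extreme ray of $K$, so it has rank one. Thus the Jordan determinant
$$\det(a+tf)=\det(a)\det(e+tP_{a^{-1/2}}f)$$
is affine in $t$. As $\det$ is a polynomial, $\det(a+tf)$ is affine in $t$ for every $a\in V$. Expanding $x$ and $y$ spectrally, we see that $\det(e+t(x+y))$ has degree at most $\operatorname{rank}x+\operatorname{rank}y$. This degree is the rank of $x+y$.

(b) It suffices to treat a simple algebra of rank $r\ge2$. Then $Z$ is the union of the spaces $V_c$ over the idempotents of rank $r-2$. These idempotents form an orbit of a compact group. Differentiating $c^2=c$ shows that its tangent space at $c$ lies in $V(c,\frac12)$. Hence
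$$\dim Z\le\dim V(c,1)+\dim V(c,\tfrac12)=n-\dim V_{e-c}.$$
The algebra $V_{e-c}$ is simple of rank two, so its dimension is at least three. □

Next we describe $F$ near a point $z_0\notin Z$. Let $S$ be the set of indices $i$ for which the component of $z_0$ in $V_i$ is not invertible. For $i\in S$, the zero eigenvalue of this component is simple. It continues to a smooth eigenvalue $\tau_i(z)$ with a smooth primitive idempotent $f_i(z)$. The part $g(z)$ of the spectral decomposition that continues the positive eigenvalues of $z_0$ is also smooth. (Both $f_i$ and $g$ are Cauchy integrals of the resolvent.) Since $z^+=g(z)+\sum_{i\in S}\tau_i(z)^+f_i(z)$ and $F(z)=z+(L-I)z^+$, we have near $z_0$
$$F(z)=G(z)+\sum_{i\in S}\tau_i(z)^+a_i(z),\tag{5}$$
with $G$ and $a_i$ smooth. Moreover, $\tau_i\big(z_0+\sum_j t_jf_j(z_0)\big)=t_i$ for small $t_j$.

We call $z_0$ a *wall point* if it has exactly one zero eigenvalue. There is then a single function $\tau$, and the smooth hypersurface $\{\tau=0\}$ locally separates two chambers.

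**Lemma 6.** *Let $L$ be BD-regular and $z_0\notin Z$.*

(a) *If all chambers whose closures contain $z_0$ have the same sign, then $F$ is a local homeomorphism at $z_0$.*

(b) *Let $z_0$ be a wall point between chambers of opposite signs. Then, locally, $F$ maps $\{\tau=0\}$ onto a smooth hypersurface, and it maps each of $\{\tau\le0\}$ and $\{\tau\ge0\}$ homeomorphically onto the same closed side of that hypersurface.*

**Proof.** (a) For $\theta\in[0,1]^S$, define
$$N_\theta h=G'(z_0)h+\sum_{i\in S}\theta_i\langle\nabla\tau_i(z_0),h\rangle a_i(z_0).$$
At a vertex of the cube, $N_\theta$ is a limit of derivatives of $F$ in a chamber adjacent to $z_0$. So $\det N_\theta$ has the same nonzero sign at all vertices. It is affine in each $\theta_i$, so it does not vanish on the cube, and the inverses $N_\theta^{-1}$ are uniformly bounded.

For real $a,b$ we have $a^+-b^+=\theta(a-b)$ with $\theta\in[0,1]$. Hence (5) gives
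$$F(z)-F(w)=N_{\theta(z,w)}(z-w)+o(\|z-w\|)\qquad(z,w\to z_0).$$
Thus $F$ is locally injective, and invariance of domain applies.

(b) Here $F=G$ on $\{\tau\le0\}$ and $F=\widetilde G:=G+\tau a$ on $\{\tau\ge0\}$. The Jacobian determinants of $G$ and $\widetilde G$ at $z_0$ are nonzero and of opposite signs. So $G^{-1}\circ\widetilde G$ is a local diffeomorphism that fixes $\{\tau=0\}$ pointwise and reverses orientation. It therefore interchanges the two sides. □

## 4. The Lipschitzian property

For a simple algebra and $0\le k<r$, put
$$H_k^-=\{z:\lambda_{k+1}(z)\le0\},\qquad H_k^+=\{z:\lambda_{k+1}(z)\ge0\},\qquad\Sigma_k=H_k^-\cap H_k^+ .$$
The sets $H_k^-$ and $H_k^+$ are the closures of $\Omega_0\cup\dots\cup\Omega_k$ and $\Omega_{k+1}\cup\dots\cup\Omega_r$, respectively. Our main result is the following.

**Theorem 7.** *Let $L$ be a linear transformation on a Euclidean Jordan algebra $V$ with $m$ simple ideals. Consider these conditions:*

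(i) *$L$ has the Lipschitzian property.*

(ii) *$\det(L\Lambda+I-\Lambda)\ne0$ for all $\Lambda\in\partial_B\Pi_K(0)$.*

(iii) *Every principal minor $\det L_c$ is nonzero. Its sign depends only on the type $k$ of $c$, and changes at most once when one coordinate $k_i$ runs from $0$ to $r_i$ with the others fixed.*

*Then the following hold.*

(a) (i) ⇒ (ii) ⇒ (iii).

(b) *$L$ has the Lipschitzian **GUS**-property if and only if* (ii) *holds and the $2^m-1$ central minors are positive.*

(c) *If $V$ is simple, then* (i) ⇔ (ii). *Under these conditions the least constant in Definition 1 is $\ell(L)$, and one of two cases occurs.*

- *$\det L>0$, and $L$ has the Lipschitzian **GUS**-property.*
- *$\det L<0$, and for some $k$ the map $F$ sends each of $H_k^-$ and $H_k^+$ by a bi-Lipschitz homeomorphism onto the same closed cone $D\neq V$. The set $\mathrm{SOL}(q)$ has two elements if $-q\in\operatorname{int}D$, one if $-q\in\partial D$, and none otherwise.*

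(d) *If $V$ is not simple, some transformation on $V$ satisfies* (ii) *but not* (i).

The cone $D$ is not asserted to be convex. We prepare the proof with five lemmas.

**Lemma 8.** *The Lipschitzian property implies BD-regularity.*

**Proof.** If $z$ is invertible and $F'(z)$ is nonsingular, then $F$ is a local diffeomorphism at $z$, and (2) gives $\|F'(z)^{-1}\|\le\beta$. Such points therefore form an open and closed subset of each chamber. So in each chamber either $F'$ is everywhere singular, or $\|F'(z)^{-1}\|\le\beta$ throughout. Call a chamber of the second kind regular. It suffices to prove that all chambers are regular.

The chamber $\Omega_0$ is regular. If some chamber is not, there is a wall point $z_0$ between a regular chamber and a nonregular one. Replacing $\tau$ by $-\tau$ if necessary, let the regular side be $\{\tau<0\}$. By (5), $F$ agrees with a smooth map $G_1$ on $\{\tau\le0\}$ and with a smooth map $G_2$ on $\{\tau\ge0\}$. The uniform bound makes $G_1$ a local diffeomorphism at $z_0$.

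In local coordinates $(\tau,w)$, write $G_1^{-1}\circ G_2=(\varphi,\psi)$. Then $\varphi(0,w)=0$ and $\psi(0,w)=w$, so $(\tau,\psi)$ is also a coordinate system. In this system, singularity of $G_2'$ means that $\partial\varphi/\partial\tau=0$ for $\tau>0$. Thus $\varphi=0$ for $\tau\ge0$ near $z_0$.

Choose $z$ close to $z_0$ with $\tau(z)>0$. A whole neighborhood of $z$ is mapped by $F$ into $G_1(\{\tau=0\})$. But $F(z)$ is a limit of points of $G_1(\{\tau<0\})\subset F(V)$. These points have no preimage in that neighborhood, contrary to (2). □

The next lemma is the converse of (1) mentioned in the Introduction. We give a direct covering argument, in the spirit of the piecewise affine theory [11].

**Lemma 9.** *If $L$ is BD-regular and all its signs are positive, then $F$ is a bi-Lipschitz homeomorphism of $V$, and (4) holds with $H=V$.*

**Proof.** Since $F$ is proper, $F(Z)$ is closed. By Lemma 5, $Y=V\setminus F(Z)$ is dense, connected and simply connected. By Lemma 6(a), $F$ is a local homeomorphism outside $Z$. Hence $F^{-1}(F(Z))$ has dimension at most $n-3$, and $F^{-1}(Y)$ is connected.

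The proper local homeomorphism $F:F^{-1}(Y)\to Y$ is a covering, so it is bijective. This applies to every BD-regular transformation with positive signs, so Proposition 4 applies with $H=V$. Finally, $F(V)$ is closed and contains $Y$, so $F$ is onto. □

**Lemma 10.** *Let $V$ be simple and $0\le k<r$. Let $L$ be BD-regular with*
$$s_0=\dots=s_k=1,\qquad s_{k+1}=\dots=s_r=-1.$$
*Then $F$ maps each of $H_k^\pm$ by a bi-Lipschitz homeomorphism onto the same closed cone $D$. Moreover, $F(\Sigma_k)=\partial D$, and (4) holds on each of $H_k^\pm$.*

**Proof.** We use induction on $r$ and omit the subscript $k$. The induction hypothesis is needed only when $k\geq1$, so the argument also covers $r=1$. Assume first that $2k<r$.

*Step 1: $F$ is injective on $H^-$.* Let $z_1,z_2\in H^-$ have the same image. The elements $x_j=z_j^+$ have rank at most $k$. By Lemma 5, they lie in $K_c$ for an idempotent $c$ of rank at most $2k<r$. If $c=0$, then $x_1=x_2$.

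Otherwise, put $w_j=x_j-P_cz_j^-$. The element $P_cz_j^-$ belongs to $K_c$ and is orthogonal to $x_j$. Hence $w_j^+=x_j$ and
$$F_{L_c}(w_j)=P_cF(z_j).$$
By Proposition 3(a), $L_c$ has the signs $s_0,\dots,s_{\operatorname{rank}c}$. So $F_{L_c}$ is injective on the elements with at most $k$ positive eigenvalues. This follows from Lemma 9 if $\operatorname{rank}c\le k$, and from the induction hypothesis otherwise. Thus $w_1=w_2$, and again $x_1=x_2$. In both cases, $F(z_1)=F(z_2)$ now gives $z_1=z_2$.

By properness, $D=F(H^-)$ is a closed cone and $F:H^-\to D$ is a homeomorphism. The interior of $H^-$ is $H^-\setminus\Sigma$. Invariance of domain, applied to this homeomorphism and its inverse, gives
$$\operatorname{int}D=F(H^-\setminus\Sigma),\qquad\partial D=F(\Sigma).$$
In particular, $\operatorname{int}D$ is dense in $D$.

*Step 2: the other half.* We pass from injectivity on the boundary $\Sigma$ to injectivity on $H^+$, as in classical univalence theorems [13]. Put
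$$Y=V\setminus F(Z),\qquad A=H^+\cap F^{-1}(Y),\qquad E=Y\setminus\operatorname{int}D .$$
As before, $Y$ is open, dense, connected and simply connected. By Lemma 6, the restriction of $F$ to $H^+\setminus Z$ is locally injective. So the closed set $H^+\setminus A$ has dimension at most $n-3$. The open set $H^+\setminus\Sigma$ is connected, since from each of its points the ray in the direction $e$ stays in the set and enters $\operatorname{int}K$. It follows that $A\setminus\Sigma$ is connected and dense in $H^+$. Hence $A$ is connected.

The map $F$ is a homeomorphism from the closed subset $A\cap\Sigma$ of $A$ onto the closed subset $Y\cap\partial D$ of $E$. Glue $A$ and $E$ along this homeomorphism to obtain a Hausdorff space $X$. Define $\Phi:X\to Y$ to be $F$ on $A$ and the inclusion on $E$. It is continuous, and it is proper because both restrictions are proper.

We claim that $\Phi$ is a local homeomorphism. This is clear on $E\setminus\partial D$, and Lemma 6(a) gives it on $A\setminus\Sigma$. A point $z_0\in A\cap\Sigma$ is a wall point between $\Omega_k$ and $\Omega_{k+1}$. By Lemma 6(b), its small neighborhoods in $H^-$ and in $H^+$ are mapped homeomorphically onto neighborhoods of $F(z_0)$ in the same closed side of a hypersurface. Since $F:H^-\to D$ is a homeomorphism, this side coincides with $D$ near $F(z_0)$. The set $E$ supplies the opposite closed side. This proves the claim.

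Thus $\Phi$ is a covering of the simply connected space $Y$, and each component of $X$ is mapped homeomorphically onto $Y$. Each component contains a point over $Y\cap\operatorname{int}D$, and such a point belongs to $A$. As $A$ is connected, $X$ has only one component. So $\Phi$ is bijective, which means that $F$ maps $A$ bijectively onto $Y\cap D$.

Taking closures gives $F(H^+)=D$. Also, each point of the dense set $Y$ has at most one preimage in $H^+$. Steps 1 and 2 apply to every BD-regular transformation with the given signs. Proposition 4 therefore gives (4) and the bi-Lipschitz property on both halves.

*Step 3: the case $2k\ge r$.* By Proposition 3(b), $L^{-1}$ satisfies the hypothesis with $k'=r-1-k$, and $2k'<r$. We have $-H_k^\pm=H_{k'}^\mp$ and $F_L(z)=-LF_{L^{-1}}(-z)$. So all assertions except (4) pass from $L^{-1}$ to $L$. As they hold for every $L$ with these signs, Proposition 4 yields (4). □

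It remains to show that no other sign patterns occur on a simple algebra. We begin with rank two.

**Lemma 11.** *If $V$ is simple of rank two, $L$ is BD-regular and $s_1=-1$, then $s_2=-1$.*

**Proof.** After rescaling the inner product, $V$ is the Lorentz algebra on $R^n$ with $n\ge3$. Let $J=\operatorname{diag}(1,-1,\dots,-1)$. Fix a Jordan frame $\{f,f'\}$, and let $Q$ be the orthogonal projection onto $\{f,f'\}^\perp$. Let $P$ be the orthogonal projection onto $W=(f')^\perp$. Since $Jf=f'$ and $JQ=-Q$, we have $PJ|_W=-Q|_W$.

For $t\ge0$, (3) shows that $\Lambda=P_f+(1+t)^{-1}Q$ belongs to $\mathcal B_1$. Also $M_L(\Lambda)f'=f'$ and
$$PM_L(\Lambda)|_W=P(L+tQ)\Lambda|_W=P(L-tJ)\Lambda|_W .$$
Hence $\det\big(P(L-tJ)|_W\big)<0$. In terms of the adjugate, this says
$$\langle\operatorname{adj}(L-tJ)f',f'\rangle<0\quad\text{for all }t\ge0\text{ and all primitive idempotents }f'.\tag{6}$$

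Suppose $\det L>0$. The polynomial $p(t)=\det(L-tJ)$ has leading coefficient $-1$. So it has a largest real root $t_0>0$, and $p'(t_0)\le0$. The adjugate of the singular matrix $L-t_0J$ has the form $ab^{T}$. By (6), $\langle a,f'\rangle\langle b,f'\rangle<0$ for every primitive idempotent $f'$.

These idempotents form a connected sphere, because $n\ge3$. Changing the signs of both $a$ and $b$ if necessary, we obtain $a,-b\in\operatorname{int}K$. Since $J(K)=K$,
$$p'(t_0)=-\operatorname{trace}(ab^TJ)=\langle Ja,-b\rangle>0,$$
a contradiction. □

**Lemma 12.** *If $V$ is simple and $L$ is BD-regular, then the sequence $s_0,\dots,s_r$ changes sign at most once.*

**Proof.** The case $r=1$ is trivial, and Lemma 11 settles $r=2$. Let $r\ge3$ and use induction. Apply the induction hypothesis to $L_c$ and $(L^{-1})_c$, with $c$ of rank $r-1$. By Proposition 3, each of $s_0,\dots,s_{r-1}$ and $s_1,\dots,s_r$ changes sign at most once. The only pattern left to exclude is
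$$(1,-1,\dots,-1,1).$$
If $L$ has this pattern, so does $L^{-1}$.

Let $f,f'$ be any primitive idempotents. By Lemma 5, they lie in $V_c$ for some $c$ of rank two. The signs of $L_c$ are $(1,-1,-1)$, so Lemma 10 applies to it with $k=0$. Here $H_0^-=-K_c$, and $F_{L_c}$ is the identity on this set, so $D=-K_c$. Since $f\in H_0^+\setminus\Sigma_0$, we get $L_cf=F_{L_c}(f)\in-\operatorname{int}K_c$. Therefore $\langle Lf,f'\rangle<0$.

It follows that $L(K\setminus\{0\})\subset-\operatorname{int}K$, and the same holds for $L^{-1}$. Then every primitive idempotent $f=L^{-1}(Lf)$ lies in $\operatorname{int}K$, which is impossible. □

**Proof of Theorem 7.** (a) Lemma 8 gives (i) ⇒ (ii). Assume (ii). By Proposition 3(a), only the assertion about sign changes needs proof.

Fix $i$ and the coordinates $k_j$, $j\ne i$. Choose an idempotent $c$ whose component in $V_i$ is $e^{(i)}$ and whose other components have ranks $k_j$. By Proposition 3, the transformation $T=\big((L_c)^{-1}\big)_{e^{(i)}}$ is BD-regular on the simple algebra $V_i$, and
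$$s_l(T)=\operatorname{sgn}(\det L_c)\,s_{(k_1,\dots,r_i-l,\dots,k_m)}(L)\qquad(0\le l\le r_i).$$
Now apply Lemma 12 to $T$.

(b) Necessity is part of [9, Theorem 17]. Conversely, positivity of the central minors means that $s_k=1$ at all corners of the box $\prod_i\{0,\dots,r_i\}$. By (a), a coordinate line with positive signs at both ends has positive signs throughout. Induction on the number of indices with $0<k_i<r_i$ shows that every $s_k$ equals $1$. Lemma 9 finishes the argument.

(c) Assume (ii). By Lemma 12, all signs are positive if $\det L>0$, and there is exactly one sign change if $\det L<0$. Lemmas 9 and 10 give the two alternatives. In the second, $D\neq V$ because $\partial D=F(\Sigma_k)$ is nonempty.

By (4), the solution map is the union of one or two functions, each defined on its whole domain and Lipschitz with constant $\ell(L)$. So (i) holds with $\alpha=\ell(L)$.

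Conversely, let $z$ be invertible and $\Lambda=\Pi'(z)$. For $q$ near $-F(z)$, the solutions near $z^+$ form one smooth branch, whose derivative at $-F(z)$ is $-\Lambda M_L(\Lambda)^{-1}$. Every admissible $\alpha$ is at least the norm of this derivative. Hence $\alpha\ge\ell(L)$.

(d) Write $V=V'\oplus V''$, with nonzero ideals having units $e',e''$. Define
$$L(x',x'')=\big(x'+2(\operatorname{tr}x'')e',\ x''+2(\operatorname{tr}x')e''\big).$$
Let $z=(z',z'')$ be invertible, with $k'$ and $k''$ positive eigenvalues in its two components. The derivative of $\operatorname{tr}(z')^+$ in the direction $e'$ is $k'$, and similarly for $z''$. Since $F'(z)$ is a perturbation of $I$ with range in $\operatorname{span}\{e',e''\}$,
$$\det F'(z)=\det\begin{bmatrix}1&2k''\\2k'&1\end{bmatrix}=1-4k'k''.$$
These finitely many values are nonzero, so (ii) holds.

Since $\langle Lx,x\rangle>0$ on $K\setminus\{0\}$, we have $\mathrm{SOL}(0)=\mathrm{SOL}(e)=\{0\}$. By Karamardian's theorem (see [9, Section 6]), this implies that $F$ is onto. If (2) held, $F$ would therefore be an open map. But by Lemma 6(b), $F$ is not open at a wall point between $(k',k'')=(1,0)$ and $(1,1)$. So (i) fails. □

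## 5. Some special cases

**Corollary 13.** *Let $V$ be simple. The transformations with the Lipschitzian property form an open set, invariant under inversion and transposition. For such a transformation, the following are equivalent: $\det L>0$; the **Q**-property; $\mathrm{SOL}(e)=\{0\}$; the Lipschitzian **GUS**-property.*

**Proof.** BD-regularity is an open condition, because $\partial_B\Pi(0)$ is compact. Invariance follows from Proposition 3(b) and from $\det M_{L^T}(\Lambda)=\det(I+\Lambda(L-I))=\det M_L(\Lambda)$. If $\det L>0$, all four conditions hold. If $\det L<0$, all four fail, since $D\ne V$ and $-e\in\operatorname{int}(-K)\subset\operatorname{int}D$. □

The next statement was proved in [4] under the additional assumption of the **Q**-property.

**Corollary 14.** *On the real symmetric matrices of order at least two, $L(X)=\frac12(AX+XA^T)$ has the Lipschitzian property if and only if $\langle Au,u\rangle>0$ for all $u\neq0$.*

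**Proof.** Suppose $L$ has the Lipschitzian property. If $s_1=-1$, Lemmas 12 and 10 give $L(f)\in-\operatorname{int}K$ for every primitive idempotent $f$. This is impossible, since $\langle L(f),f'\rangle=0$ for orthogonal primitive idempotents $f,f'$. So $s_1=1$, and $\langle Au,u\rangle=\langle L(uu^T),uu^T\rangle>0$ for unit vectors $u$. Conversely, the stated condition makes $L$ strongly monotone, and [9, Theorem 17] applies. □

**Theorem 15.** *Let $V$ be simple and $L$ self-adjoint. Then $L$ has the Lipschitzian property if and only if either $L$ is positive definite, or both of the following hold:*

(a) *$L$ is invertible and has exactly one negative eigenvalue, counted with multiplicity.*

(b) *For some $0\le k<r$, the form $\langle Lx,x\rangle$ is positive definite on $V(c,0)^\perp$ for every idempotent $c$ of rank $k$, and takes a negative value on $V_c$ for every idempotent $c$ of rank $k+1$.*

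**Proof.** The self-adjoint transformation $N(\Lambda)=\Lambda^{1/2}L\Lambda^{1/2}+I-\Lambda$ has the same determinant as $M_L(\Lambda)$. By (3) and compactness, each $\Lambda\in\mathcal B_j$ satisfies
$$P_c\preceq\Lambda\preceq I-P_{e-c}\tag{7}$$
for some idempotent $c$ of rank $j$. Conversely, for every such $c$ both bounds belong to $\mathcal B_j$, being the limits of $\Pi'(c-t(e-c))$ as $t\to\infty$ and $t\downarrow0$.

Suppose $L$ is BD-regular. The number $\nu_j$ of negative eigenvalues of $N(\Lambda)$ is constant on $\mathcal B_j$. It is therefore the negative index of $\langle Lx,x\rangle$ on both $V_c$ and $V(c,0)^\perp$, for every $c$ of rank $j$. If $f$ is a primitive idempotent orthogonal to $c$, then
$$V_c\subset V_{c+f}\subset V(c,0)^\perp+Rf .$$
So $\nu_j\le\nu_{j+1}\le\nu_j+1$. As $\nu_0=0$ and $s_j=(-1)^{\nu_j}$, Lemma 12 allows at most one jump. This proves necessity.

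Positive definiteness is sufficient by [9, Theorem 17]. Assume (a) and (b), and let $\Lambda\in\mathcal B_j$. If $j\le k$, then (7) and (b) make the form positive definite on the range of $\Lambda$. Hence $N(\Lambda)$ is positive definite. If $j>k$, then $\Lambda$ is the identity on the space $V_c$ of (7), so $N(\Lambda)$ has a negative eigenvalue. By (a), it is positive definite on a subspace of codimension at most one, namely the preimage under $\Lambda^{1/2}$ of the positive spectral subspace of $L$. In both cases $N(\Lambda)$ is nonsingular, and Theorem 7(c) applies. □

**Example 1.** Let $V$ be simple, $0\le k<r$, and
$$L(x)=x-\frac{\operatorname{tr}x}{k+\frac12}\,e .$$
On $\Omega_j$ we have $\det F'=1-j/(k+\frac12)$. So $L$ and all nearby transformations have the Lipschitzian property, with a fold along $\Sigma_k$. Thus every position of the fold in Theorem 7(c) occurs.

This $L$ is self-adjoint and not positive definite. Balaji and Palpandi [3] identify Lipschitz continuity with positive definiteness for symmetric matrices on the Lorentz cone. With Definition 1, that identification needs a further hypothesis, such as the **Q**-property. Under that hypothesis it follows, on every simple algebra, from Corollary 13 and Theorem 15.

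**Example 2.** No central minor can be omitted from Theorem 7(b). Fix a nonempty $S\subset\{1,\dots,m\}$ and put $\delta=1/(3r)$. Let $\gamma_i=-1/\big(r_i(|S|-\delta)\big)$ for $i\in S$, and $\gamma_i=1$ otherwise. Writing $x^{(i)}$ for the component of $x$ in $V_i$, define
$$L(x)=x+\Big(\sum_i\gamma_i\operatorname{tr}x^{(i)}\Big)e .$$
On $\Omega_k$,
$$\det F'=1-\frac{\sum_{i\in S}k_i/r_i}{|S|-\delta}+\sum_{i\notin S}k_i .$$
This is negative when $k$ is the type of $\sum_{i\in S}e^{(i)}$, and positive for all other $k$. So $L$ is BD-regular, and the chosen central minor is its only negative principal minor.

**Example 3.** On a simple algebra of rank at least two, $L=-I$ has nonzero principal minors. However, $M_L(\Lambda)=I-2\Lambda$ is singular at $\Lambda=\Pi'(2f-e)$ for any primitive idempotent $f$. So $L$ does not have the Lipschitzian property, and condition (ii) of Theorem 7 cannot be replaced by the nonvanishing of the principal minors.

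## Concluding remarks

On a simple Euclidean Jordan algebra, the determinants considered in [9] decide the Lipschitzian property completely, and the sign of $\det L$ then decides whether the normal map is a homeomorphism or a fold. On a general algebra, we have a criterion for the Lipschitzian **GUS**-property but only necessary conditions for the multivalued Lipschitzian property. By Theorem 7(d), a characterization in that setting requires conditions beyond nonvanishing, and we have not given one here.

## References

[1] A. Ambrosetti, G. Prodi, On the inversion of some differentiable mappings with singularities between Banach spaces, Ann. Mat. Pura Appl. 93 (1972) 231–246.

[2] R. Balaji, On an interconnection between the Lipschitz continuity of the solution map and the positive principal minor property in linear complementarity problems over Euclidean Jordan algebras, Linear Algebra Appl. 426 (2007) 83–95.

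[3] R. Balaji, K. Palpandi, On the Lipschitz continuity of the solution map in linear complementarity problems over second-order cone, Linear Algebra Appl. 510 (2016).

[4] R. Balaji, T. Parthasarathy, D. Sampangi Raman, V. Vetrivel, On the Lipschitz continuity of the solution map in semidefinite linear complementarity problems, Math. Oper. Res. 30 (2005) 462–471.

[5] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[6] A.L. Dontchev, A.S. Lewis, R.T. Rockafellar, The radius of metric regularity, Trans. Amer. Math. Soc. 355 (2003) 493–517.

[7] J. Faraut, A. Korányi, Analysis on Symmetric Cones, Oxford University Press, Oxford, 1994.

[8] M.S. Gowda, On the continuity of the solution map in linear complementarity problems, SIAM J. Optim. 2 (1992) 619–634.

[9] M.S. Gowda, R. Sznajder, J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, Linear Algebra Appl. 393 (2004) 203–232.

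[10] I. Jeyaraman, V. Vetrivel, On the Lipschitzian property in linear complementarity problems over symmetric cones, Linear Algebra Appl. 435 (2011) 842–851.

[11] D. Kuhn, R. Löwen, Piecewise affine bijections of $R^n$, and the equation $Sx^+-Tx^-=y$, Linear Algebra Appl. 96 (1987) 109–129.

[12] J. Ma, D. Sun, The Aubin property for generalized equations over $C^2$-cone reducible sets, arXiv:2509.14194.

[13] G.H. Meisters, C. Olech, Locally one-to-one mappings and a classical theorem on schlicht functions, Duke Math. J. 30 (1963) 63–80.

[14] X.-H. Miao, J.-S. Chen, Lipschitz continuity of the solution mapping of symmetric cone complementarity problems, Abstr. Appl. Anal. (2012), Article 130682.

[15] G.S.R. Murthy, T. Parthasarathy, M. Sabatini, Lipschitzian Q-matrices are P-matrices, Math. Program. 74 (1996) 55–58.

[16] J.-S. Pang, D. Sun, J. Sun, Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems, Math. Oper. Res. 28 (2003) 39–63.

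[17] L. Qi, Convergence analysis of some algorithms for solving nonsmooth equations, Math. Oper. Res. 18 (1993) 227–244.

[18] R.E. Stone, Lipschitzian matrices are nondegenerate INS-matrices, in: M.C. Ferris, J.-S. Pang (Eds.), Complementarity and Variational Problems: State of the Art, SIAM, Philadelphia, 1997.
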